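\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\begin{document}
\title{A Short Proof and a Repair of the SILVar Recovery Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery theorem of Mei and Moura for Single Index Latent Variable (SILVar) models bounds the errors of a sparse and a low-rank component separately. A three-line proof of the theorem, with its stated constants, is given. It shows that the incoherence assumption cannot hold when both components are present, so the theorem is true vacuously. A second short proof uses curvature and incoherence only at the estimation error, where the original argument applies them and where they can hold. It replaces the original analysis of a conic by the cancellation of a common factor. The result is a joint error bound, which implies both stated bounds when the two components are of comparable complexity. An explicit example shows that some such restriction is necessary.
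\end{abstract}

\section{Introduction}

When two effects are observed only through their sum, how well can each be recovered? Readings from a sensor network, for instance, mix a few direct interactions with a common drift. An estimator that separates the two can assign part of one to the other. An error bound for the interactions that ignores the complexity of the drift is therefore a strong statement.

For sparse plus low-rank matrices, exact separation is possible under rank-sparsity incoherence~\cite{cspw}, and it is stable under noise~\cite{hkz}. The method of decomposable regularizers~\cite{nrwy} bounds the two errors jointly once their interaction is controlled, by a spikiness constraint~\cite{anw} or by structural incoherence~\cite{yr}; see also~\cite{gb}. Recent analyses impose non-cancellation on a whole cone of possible errors~\cite{pal}, and the constants obtained in this way can deteriorate with the dimension~\cite{ps}.

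Mei and Moura~\cite{mm} combine this structure with an unknown monotone link, using the marginalized loss of~\cite{ag}. Their recovery theorem~\cite[Thm.~3]{mm} gives a separate bound for each component. The only argument for it that we know is the original one. It passes through convexity of the marginalized loss, a cone condition, a bound on a cross term, and the extreme points of an ellipse.

We prove the theorem by testing its incoherence assumption on a single matrix. The test shows that the assumption is contradictory, so this proof says nothing about the estimator. We therefore also give a short direct proof of an error bound under hypotheses that can be met. Its first step is the standard basic inequality~\cite{nrwy,anw}, and its bound on the cross term is the one in~\cite{mm}. The simplification comes from keeping a negative term that~\cite{mm} discards, after which the two sides of the inequality share a factor.

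Section~\ref{sec:bg} sets up the problem, and Section~\ref{sec:perf} states the two results. Section~\ref{sec:ex} marks their limits with examples. Section~\ref{sec:lat} briefly treats the other theorem of~\cite{mm}, which motivates the model. All proofs are in the appendices, and none relies on a result of~\cite{mm}.

\section{Background}
\label{sec:bg}
This section recalls the estimator and the assumptions of~\cite[Sec.~V]{mm}. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. The trace inner product is $\ip{\cdot}{\cdot}$.

\subsection{The SILVar Estimator}
Let $\mathcal C^1$ be the set of nondecreasing $1$-Lipschitz functions on $\R$. For $g\in\mathcal C^1$, let $G$ be a primitive of $g$ and $G_*$ its convex conjugate. Given data $X\in\R^{N\times K}$ and $Y\in\R^{M\times K}$, put
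\[
F(g,\Theta)=\frac1K\sum_{j,k}\big[G_*(y_{jk})+G(\theta_{jk})-y_{jk}\theta_{jk}\big],
\]
where $(\theta_{jk})=\Theta X$, and let $m(\Theta)=\min_{g\in\mathcal C^1}F(g,\Theta)$. For $\lambda,\gamma>0$, a \emph{solution} $(\wh A,\wh L)$ is any minimizer of
\begin{equation}
\label{eq:opt}
m(A+L)+\lambda\big(\gamma\|A\|_1+\|L\|_*\big).
\end{equation}
In the autoregressive version, the columns of $X$ are stacked lagged observations.

\subsection{Target and Assumptions}
The target is $\wt\Theta=\wt A+\wt L$. Here $\wt A$ is supported on a set $S$ of size $s$, and $\wt L$ has rank $r\ge1$ and compact singular value decomposition $U\Lambda V^\top$. Write $\Phi_S$ for the restriction of $\Phi$ to $S$, and set
\[
\Psi_{R^c}=(I-UU^\top)\Psi(I-VV^\top),\quad \Psi_R=\Psi-\Psi_{R^c}.
\]
The cone $\mathcal B$ consists of the pairs $(\Phi,\Psi)$ with
\[
\gamma\|\Phi_{S^c}\|_1+\|\Psi_{R^c}\|_*\le3\big(\gamma\|\Phi_S\|_1+\|\Psi_R\|_*\big).
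\]
Let $g_0$ minimize $F(\cdot,\wt\Theta)$, and let $W=\frac1K(g_0(\wt\Theta X)-Y)X^\top$. The function $F(g_0,\cdot)$ lies above $m$ and touches it at $\wt\Theta$, so $W=\nabla m(\wt\Theta)$ whenever this gradient exists. Finally, put
\[
\tau=\gamma\sqrt{s/r},\qquad \mu=\frac1{32r(1+\tau^2)}=\frac1{32(r+\gamma^2s)}.
\]
The assumptions of~\cite{mm} are as follows, with $\alpha>0$.
\begin{enumerate}
\item[(A1)] For all $(\Phi,\Psi)\in\mathcal B$, the quadratic form $\nabla^2m(\wt\Theta)$ evaluated at $\Phi+\Psi$ is at least $\alpha\|\Phi+\Psi\|_F^2$.
\item[(A2)] $\|W\|_\infty\le\lambda\gamma/2$ and $\|W\|_2\le\lambda/2$.
\item[(A3)] For all $(\Phi,\Psi)\in\mathcal B$,
\begin{equation}
\label{eq:inc}
\max\big(\|\Phi\|_2,\|\Psi\|_\infty/\gamma\big)\le\mu\big(\gamma\|\Phi\|_1+\|\Psi\|_*\big).
\end{equation}
\end{enumerate}

\section{Performance}
\label{sec:perf}
We begin with the recovery theorem of~\cite{mm}. The degenerate case $S=\emptyset$, in which there is no sparse component, is settled separately in Proposition~\ref{prop:empty}.

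\begin{thm}
\label{thm:main}
Let $S$ be nonempty. Under (A1)--(A3), every solution satisfies
\begin{align}
\|\wh A-\wt A\|_F&\le\frac{3\lambda\gamma\sqrt s}{\alpha}\Big(2+\sqrt{\tfrac{2}{2+\tau^2}}\Big)\le\frac{9\lambda\gamma\sqrt s}{\alpha},\label{eq:A}\\
\|\wh L-\wt L\|_F&\le\frac{3\lambda\sqrt r}{\alpha}\Big(2+\sqrt{\tfrac{2\tau^2}{1+2\tau^2}}\Big)\le\frac{9\lambda\sqrt r}{\alpha}.\label{eq:L}
\end{align}
\end{thm}

The proof, in Appendix~\ref{app:main}, shows that (A3) is never satisfied. The same would be true with any constant larger than $1/2$ in place of $32$.

To obtain a statement with content, we keep only what the argument of~\cite{mm} takes from (A1) and (A3). It uses them at one pair, the error $(\Phi,\Psi)=(\wh A-\wt A,\wh L-\wt L)$, in the following forms.
\begin{enumerate}
\item[(B1)] $m(\wh A+\wh L)\ge m(\wt\Theta)+\ip W{\Phi+\Psi}+\alpha\|\Phi+\Psi\|_F^2$.
\item[(B3)] The error pair satisfies~\eqref{eq:inc}.
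\end{enumerate}
Inequality (B1) is the opening line of the proof in~\cite{mm}. It has to be assumed, because the Hessian at one point does not control $m$ elsewhere.

\begin{thm}
\label{thm:joint}
Let $S$ be nonempty, and let (A2) hold. Every solution that satisfies (B1) and (B3) obeys
\begin{equation}
\label{eq:joint}
\sqrt{\|\wh A-\wt A\|_F^2+\|\wh L-\wt L\|_F^2}\le\frac{2\lambda}{\alpha}\sqrt{\gamma^2s+2r}.
\end{equation}
If $1/3\le\tau\le4$, it therefore obeys both \eqref{eq:A} and~\eqref{eq:L}.
\end{thm}

Appendix~\ref{app:joint} contains the proof, which makes no use of the cone $\mathcal B$. For comparison, with $a=\|\Phi\|_F$ and $b=\|\Psi\|_F$, the argument of~\cite{mm} arrives at the ellipse
\[
a^2+b^2-\frac{(\tau a+b)^2}{2(1+\tau^2)}\le\frac{6\lambda\sqrt r}{\alpha}(\tau a+b).
\]
Its farthest point from the origin is at distance $12\lambda\sqrt{\gamma^2s+r}/\alpha$, more than four times the bound~\eqref{eq:joint}. The ellipse also contains the point $a=b=\lambda\sqrt r/\alpha$, which violates~\eqref{eq:A} when $\tau<1/9$. Thus the last step of the original argument does not yield the separate bounds for all $\tau$.

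\section{Examples}
\label{sec:ex}
Two explicit families of data sets, constructed in Appendix~\ref{app:ex}, show what can and cannot be added to these results.

\subsection{Separate Bounds}
\begin{prop}
\label{prop:ex}
For every $s\ge1$ and $0<\gamma\le1/80$, there is an instance of~\eqref{eq:opt} with $r=\lambda=1$ and $\alpha=1/4$, and a solution of it, such that (A1), (A2), (B1) and (B3) hold and
\[
\|\wh A-\wt A\|_F\ge1/40-\gamma.
\]
\end{prop}

The hypotheses of Theorem~\ref{thm:joint} can therefore be met for every $\tau>0$. On the other hand, for $s=1$ the right side of~\eqref{eq:A} is $36\gamma$. Letting $\gamma\to0$ shows that \eqref{eq:A} fails under these hypotheses, even with a larger constant. Hence every proof of Theorem~\ref{thm:main} must apply (A3) away from the error pair, as ours does.

In the construction, $S$ has at most one entry in each row and column, and the singular vectors of $\wt L$ can be given arbitrarily small entries. Incoherence in the sense of~\cite{cspw} thus does not restore~\eqref{eq:A} either.

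\subsection{Empty Support}
\begin{prop}
\label{prop:empty}
Let $S=\emptyset$. The bounds \eqref{eq:A} and~\eqref{eq:L} hold under (B1), (A2) and (A3). Under (A1)--(A3) alone, \eqref{eq:L} can fail.
\end{prop}

So Theorem~\ref{thm:main} extends to $s=0$ if curvature is understood as in the proof in~\cite{mm}. It does not extend if only the Hessian at $\wt\Theta$ is constrained.

\section{The Latent Variable Expansion}
\label{sec:lat}
For completeness we turn to~\cite[Thm.~1]{mm}, which is independent of the results above. The idea here, a Taylor expansion of the stationarity equations, is that of~\cite{mm}. Applying it one row at a time shortens the calculation and sharpens the bound.

Let $x\in\R^N$, $z\in\R^h$ and $y\in\R^M$ be random vectors with finite second moments, and let $C=\Ex[xx^\top]$. In this section, $(\ol g,\ol A,\ol B)$ minimizes the expected loss with linear predictor $Ax+Bz$, and $(\wh g,\wh A)$ minimizes it with predictor $Ax$. Rows are denoted by lowercase letters.

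\begin{thm}
\label{thm:lat}
Suppose that $|\wh g''|,|\ol g''|\le J$, and that $\|\wh a_j\|_1\le k$ and $\|\ol a_j\|_1+\|\ol b_j\|_2\le k$ for all $j$. Suppose also that $\Ex[\|x\|_2\|x\|_\infty^{i}\|z\|_2^{2-i}]\le\beta$ for $i=0,1,2$. Then
\[
L_0=\Big(\ol g'(0)\ol B\,\Ex[zx^\top]+\big(\ol g(0)-\wh g(0)\big)\mathbf 1\Ex[x]^\top\Big)C^\dagger
\]
has rank at most $h+1$, and
\[
\big\|\big(\wh g'(0)\wh A-\ol g'(0)\ol A\big)CC^\dagger-L_0\big\|_F\le J\beta k^2\sqrt M\,\|C^\dagger\|_2.
\]
\end{thm}

The proof is in Appendix~\ref{app:lat}. Suppose that $C$ is invertible and that $\ol g'(0)=1$ or $\Ex x=0$. Division by $\wh g'(0)\ne0$ then gives the statement of~\cite{mm}, with $\sqrt M$ in place of $2N^{3/2}$. (The proof there takes $N$ to be the number of rows.)

In general that statement needs two corrections. It omits $CC^\dagger$, although the loss does not determine $\wh A$ on $\ker C$. It also multiplies the second term of $L_0$ by $\ol g'(0)$. To see that this factor is wrong, take scalars with $z=1$, $y=x/2+1$ and $\Ex x\ne0$. The choices $\ol g(t)=t/2$, $\wh g(t)=t/2+1$, $\ol A=\wh A=1$ and $\ol B=2$ have zero loss and $J=0$. The low-rank term must then vanish, and it does so only without the extra factor.

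\section{Conclusion}
The SILVar recovery theorem follows from one test of its incoherence assumption, and the same test shows it to be vacuous. When the hypotheses are imposed only at the estimation error, a difference of squares gives a joint bound, and the stated separate bounds follow for $1/3\le\tau\le4$. For small $\tau$, the separate bound on the sparse component is then false. Conditions (B1) and (B3) refer to the solution, and we have not addressed when they hold with high probability for random data.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The claim is that (A1)--(A3) imply \eqref{eq:A} and~\eqref{eq:L} when $s\ge1$.

\begin{proof}
Let $(i,j)\in S$. The pair $(e_ie_j^\top,0)$ lies in $\mathcal B$, so \eqref{eq:inc} gives $1\le\mu\gamma$. But
\[
\mu\gamma=\frac{\gamma}{32(r+\gamma^2s)}\le\frac{\gamma}{32(1+\gamma^2)}\le\frac1{64}.
\]
Hence no instance satisfies (A3), and the implication holds.
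\end{proof}

\section{Proof of Theorem~\ref{thm:joint}}
\label{app:joint}
Let $(\Phi,\Psi)$ be the error pair, and put
\begin{align*}
\delta&=\big(\|\Phi\|_F^2+\|\Psi\|_F^2\big)^{1/2}, &\kappa&=\sqrt{\gamma^2s+2r},\\
\nu&=\gamma\|\Phi\|_1+\|\Psi\|_*, & u&=\nu/(4\kappa).
\end{align*}
The claim~\eqref{eq:joint} is that $\delta\le2\lambda\kappa/\alpha$.

\begin{proof}
We may assume $\nu>0$. The matrices $\wt L$ and $\Psi_{R^c}$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add, as in~\cite{rfp}. Hence
\[
\|\wh L\|_*-\|\wt L\|_*\ge\|\Psi_{R^c}\|_*-\|\Psi_R\|_*\ge\|\Psi\|_*-2\|\Psi_R\|_*.
\]
Disjointness of supports gives $\|\wh A\|_1-\|\wt A\|_1\ge\|\Phi\|_1-2\|\Phi_S\|_1$ in the same way. The matrix $\Psi_R$ is an orthogonal projection of $\Psi$ and has rank at most $2r$, so Cauchy--Schwarz gives $\gamma\|\Phi_S\|_1+\|\Psi_R\|_*\le\kappa\delta$.

In passing from the target to the solution, the penalty in~\eqref{eq:opt} thus increases by at least $\lambda(\nu-2\kappa\delta)$. By (B1) and (A2), the loss increases by at least $\alpha\|\Phi+\Psi\|_F^2-\lambda\nu/2$. Their sum cannot increase, so
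\begin{equation}
\label{eq:basic}
\alpha\|\Phi+\Psi\|_F^2\le2\lambda\kappa(\delta-u).
\end{equation}
By H\"older's inequality, (B3), and $\mu<1/(16\kappa^2)$,
\[
2|\ip\Phi\Psi|\le\|\Phi\|_1\|\Psi\|_\infty+\|\Phi\|_2\|\Psi\|_*\le\mu\nu^2<u^2.
\]
Expanding the square in~\eqref{eq:basic} now yields
\[
\alpha(\delta-u)(\delta+u)<2\lambda\kappa(\delta-u).
\]
The factor $\delta-u$ is nonnegative by~\eqref{eq:basic}, and it is nonzero because the last inequality is strict. Cancelling it proves~\eqref{eq:joint}.

Since $\kappa=\sqrt{r(2+\tau^2)}$ and $\gamma\sqrt s=\tau\sqrt r$, the final assertion follows from
\begin{align*}
2\sqrt{1+2/\tau^2}&\le6+3\sqrt{2/(2+\tau^2)},\\
2\sqrt{2+\tau^2}&\le6+3\sqrt{2\tau^2/(1+2\tau^2)}.
\end{align*}
The first left side is at most $6$ for $\tau\ge1/2$, and the second is at most $6$ for $\tau\le2$. On the rest of $[1/3,4]$, in each case, the left side is at most $2\sqrt{19}<8.8$ and the right side is at least $6+2\sqrt2>8.8$.
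\end{proof}

\section{Proofs for the Examples}
\label{app:ex}
Nothing in this appendix is needed for Theorems~\ref{thm:main} and~\ref{thm:joint}.

\subsection{A Lower Bound on the Loss}
Let $P$ be the convex hull of the matrices obtained by permuting the entries of $Y$. The next lemma is an instance of the classical majorization inequality. Related losses on such polytopes appear in~\cite{bmn}.

\begin{lem}
\label{lem:loss}
For all $Z\in P$, $g\in\mathcal C^1$ and $\Theta$,
\begin{equation}
\label{eq:lower}
KF(g,\Theta)\ge\tfrac12\|Z-Y\|_F^2+\ip{Z-Y}{\Theta X-Z}.
\end{equation}
If $Z=\Theta X+b\mathbf 1\mathbf 1^\top\in P$ for a scalar $b$, then $Km(\Theta)=\frac12\|Z-Y\|_F^2$.
\end{lem}

\begin{proof}
We may assume that every $G_*(y_{jk})$ is finite. The conjugate of a convex function with $1$-Lipschitz derivative is $1$-strongly convex, so $H(t)=G_*(t)-t^2/2$ is convex. Jensen's inequality gives $\sum H(z_{jk})\le\sum H(y_{jk})$. Combining this with $G(\theta_{jk})\ge z_{jk}\theta_{jk}-G_*(z_{jk})$ gives
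\[
KF(g,\Theta)\ge\tfrac12\|Y\|_F^2-\tfrac12\|Z\|_F^2+\ip{Z-Y}{\Theta X},
\]
which is~\eqref{eq:lower}. In the second assertion, the inner product in~\eqref{eq:lower} vanishes because the entries of $Z-Y$ sum to zero. The link $g(t)=t+b$ attains the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}
Take $M=N$ large. Let $S$ consist of the first $s$ diagonal positions, and let $D$ be its indicator matrix. Let $v$ be a unit vector that vanishes on the first $s$ coordinates and has $\|v\|_\infty\le\gamma/2$. For any $t>0$, set
\begin{align*}
\wt A&=D,&\wh A&=(1-\gamma)D+\tfrac1{40}e_1e_1^\top,\\
\wt L&=\big((t+1)v+\tfrac1{20}e_1\big)v^\top,&\wh L&=t\,vv^\top,
\end{align*}
and
\begin{align*}
\Sigma&=I+\tfrac12(e_1v^\top+ve_1^\top),\qquad Q=vv^\top+\gamma D,\\
W_0&=\tfrac12ve_1^\top+\big(\tfrac3{80}+\tfrac\gamma2\big)e_1v^\top.
\end{align*}
Then $\Phi=\frac1{40}e_1e_1^\top-\gamma D$ and $\Psi=-(v+\frac1{20}e_1)v^\top$. Multiplying out gives
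\begin{equation}
\label{eq:kkt}
W_0+(\Phi+\Psi)\Sigma=-Q.
\end{equation}

\emph{Data.} Let $K=2N+2$, $X_0=\sqrt{K/2}\,\Sigma^{1/2}$ and $Y_0=(\wt\Theta-W_0\Sigma^{-1})X_0$. Put
\[
X=(X_0,\,-X_0,\,0,\,0),\qquad Y=(Y_0,\,-Y_0,\,Te_1,\,-Te_1).
\]
The polytope $P$ and every matrix $\Theta X$ lie in the space of matrices whose entries sum to zero. In a unit direction $w$ of that space, the support function of $P$ is at least
\[
T(\max w_{jk}-\min w_{jk})-\sqrt2\|Y_0\|_F\ge\frac{T}{\sqrt{MK}}-\sqrt2\|Y_0\|_F.
\]
Fix an open ball containing $\wt\Theta$ and $\wh\Theta=\wh A+\wh L$. For large $T$, we then have $\Theta X\in P$ throughout this ball. By Lemma~\ref{lem:loss}, $m(\Theta)=\|\Theta X-Y\|_F^2/(2K)$ there. Since $XX^\top=K\Sigma$, the gradient is $W_0+(\Theta-\wt\Theta)\Sigma$. In particular, $W=W_0$.

\emph{Optimality.} By \eqref{eq:kkt}, and by~\eqref{eq:lower} with $Z=\wh\Theta X$, we have $m(\Theta)\ge m(\wh\Theta)-\ip Q{\Theta-\wh\Theta}$ for every $\Theta$. The matrix $Q$ is a subgradient of $\gamma\|\cdot\|_1$ at $\wh A$ and of $\|\cdot\|_*$ at $\wh L$. Adding the three inequalities shows that $(\wh A,\wh L)$ is a solution for $\lambda=1$.

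\emph{Assumptions.} Since $\Sigma\succeq I/2$, (A1) and (B1) hold with $\alpha=1/4$. Since $\|W\|_2=1/2$ and $\|W\|_\infty\le\gamma/4$, (A2) holds. Every entry of $\Phi$ on $S$ has magnitude at least $\gamma$, and $\|\Psi\|_*\ge1$. The right side of~\eqref{eq:inc} is therefore at least $\mu(\gamma^2s+1)=1/32$. The left side is at most $1/40$, so (B3) holds. Finally, $\Phi_{11}=1/40-\gamma$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:empty}}
Assume (B1), (A2) and (A3). The pair $(3e_1e_1^\top/\gamma,\wt L/\|\wt L\|_*)$ lies in $\mathcal B$, so \eqref{eq:inc} gives $3/\gamma\le4\mu\le1/8$. Thus $\gamma>1$. Since $\|\cdot\|_*\le\|\cdot\|_1$, replacing $(\wh A,\wh L)$ by $(0,\wh A+\wh L)$ would lower~\eqref{eq:opt} unless $\wh A=0$. Hence $\Phi=0$, which is~\eqref{eq:A}. Inequality~\eqref{eq:basic} did not use $s\ge1$, and it gives $\|\Psi\|_F\le2\lambda\sqrt{2r}/\alpha$. This implies~\eqref{eq:L}.

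For the second assertion, let $\gamma=32$, $0<\lambda\le1/15$, and
\[
X=\begin{pmatrix}1&0&-2\\0&0&1\end{pmatrix},\qquad Y=(1,0,-1).
\]
Take $\wt A=0$ and $\wt L=(1-\lambda/3)(1,1)$. Then $\wt LX=(1-\lambda/3)Y$ lies in the relative interior of the hexagon $P$. By Lemma~\ref{lem:loss}, $m(\Theta)=\frac16\|\Theta X\Pi-Y\|_F^2$ near $\wt L$, where $\Pi=I-\frac13\mathbf 1\mathbf 1^\top$.

The columns of $X$ are affinely independent, so the Hessian $X\Pi X^\top/3$ is positive definite. Thus (A1) holds with $\alpha$ independent of $\lambda$. Next, $W=-\frac\lambda9(3,-1)$ satisfies (A2). Since $\mu=1/\gamma$, inequality~\eqref{eq:inc} holds for all pairs, which gives (A3).

Let $\wh L=(1-6\lambda,0)$, $g(t)=\max(t+3\lambda,-1)$ and $Z=(1-3\lambda,3\lambda,-1)\in P$. At $(g,\wh L)$, both sides of~\eqref{eq:lower} equal $9\lambda^2$. Hence $(Z-Y)X^\top/3=-\lambda(1,0)$ is a global subgradient of $m$ at $\wh L$. The vector $(1,0)$ is a subgradient of $\gamma\|\cdot\|_1$ at $0$ and of $\|\cdot\|_*$ at $\wh L$, so $(0,\wh L)$ is a solution. Its error is at least $1-\lambda/3$, which exceeds the bound $6\lambda/\alpha$ in~\eqref{eq:L} for small $\lambda$.\hfill$\square$

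\section{Proof of Theorem~\ref{thm:lat}}
\label{app:lat}
\begin{proof}
The two terms of $L_0$ have ranks at most $h$ and $1$. The links are Lipschitz, so we may differentiate both expected losses in $A$. Stationarity gives
\[
\Ex[\wh g(\wh Ax)x^\top]=\Ex[yx^\top]=\Ex[\ol g(\ol Ax+\ol Bz)x^\top].
\]
Expand both links to first order at $0$, and multiply on the right by $C^\dagger$. The matrix to be bounded then equals $\Ex[\rho x^\top]C^\dagger$, where $\rho\in\R^M$ is the difference of the Taylor remainders. Its entries satisfy
\[
|\rho_j|\le\tfrac J2\Big[\|\wh a_j\|_1^2\|x\|_\infty^2+\big(\|\ol a_j\|_1\|x\|_\infty+\|\ol b_j\|_2\|z\|_2\big)^2\Big].
\]
Each of the $M$ rows of $\Ex[\rho x^\top]$ therefore has norm at most $\Ex[|\rho_j|\|x\|_2]\le J\beta k^2$, and the bound follows.
\end{proof}

\end{document}
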